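# Nested Simulation of Rare Losses: Single-Level Efficiency and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nested simulation of the probability α of a large loss, using k inner samples in total. Suppose that the inner samples are normal with known variance, and that the normalized excess loss has a density p that is continuously differentiable near zero. Broadie, Du and Moallemi obtained mean squared error $O(k^{-4/5+\epsilon})$, and Giles and Haji-Ali later obtained $O(k^{-1}\log^2k)$. Both bounds hold α fixed. We let $\alpha\to0$ and $k\alpha\to\infty$, assuming that p is regular on a scale $\alpha^{o(1)}$ and that an inverse moment of the distance to the threshold tends to zero. Among estimators that learn about scenarios only through inner samples, we show that the local minimax mean squared error is asymptotically
$$\frac1k\Big(\sqrt\alpha+0.3267\ldots\,p(0)\log k\Big)^2 .$$
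An estimator that knows neither α nor p comes arbitrarily close to this value. When $p(0)\log k=o(\sqrt\alpha)$, the value is $\alpha/k$, the error of single-level Monte Carlo with exact portfolio values.

## 1. Introduction

A portfolio that contains derivatives must often be valued by simulation. Estimating its risk then takes two levels of sampling: outer scenarios, and inner samples that price the portfolio in each scenario. How much accuracy is lost because the inner level is needed?

For the probability α that the loss exceeds a threshold, Broadie, Du and Moallemi (2011), henceforth BDM, showed that sequential inner sampling achieves mean squared error (MSE) $O(k^{-4/5+\epsilon})$ with k inner samples. Giles and Haji-Ali (2019) reduced this to $O(k^{-1}\log^2k)$. These results fix the threshold and let k grow. In risk measurement, however, α is small, and the natural benchmark is $\alpha/k$. This is the MSE available if a single inner sample revealed the exact portfolio value. Neither bound says whether the benchmark can be approached.

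This paper determines when it can. Let p be the density of the normalized excess loss, and put
$$\Gamma\triangleq \frac{z_*}{4}\,p(0)\log k, \tag{1}$$
where $z_*=1.3069\ldots$ is defined in Section 4. Section 2 defines a *rare-loss sequence* of problems, along which $\alpha\to0$, $k\alpha\to\infty$, and p is regular on a scale $\alpha^{o(1)}$. It also defines an inverse moment β, which is small when typical scenarios lie far below the threshold. Our contributions are as follows.

1. *We give an estimator whose error bound remains valid as the loss becomes rare.* For normal inner samples of known variance, and along any rare-loss sequence with $\beta\to0$, its MSE is asymptotically at most $(\sqrt\alpha+\Gamma)^2/k$, up to a factor that one tuning parameter brings arbitrarily close to one. If β is merely bounded, the bound holds up to a constant factor.

2. *We prove a matching lower bound.* Along the same sequences, no estimator that sees only normalized inner samples has a smaller local minimax error. So when $\beta\to0$, single-level efficiency is attainable exactly when $\Gamma=o(\sqrt\alpha)$.

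3. *We show an unbounded gain over multilevel estimation.* In the Gaussian example of BDM, any multilevel estimator with independent levels and a uniform coarsest level has MSE at least of order $\alpha\log(1/\alpha)/k$. Ours is of order $\alpha/k$ for all budgets with $k\alpha\to\infty$ and $\log k=O\big((\alpha\log(1/\alpha))^{-1/2}\big)$.

4. *We remove normality for moderate budgets.* Along rare-loss sequences with $\beta\to0$ and $k\le\alpha^{-2+\epsilon}$, a finite known inner variance and a local bound on p suffice to approach $\alpha/k$.

For a fixed problem satisfying the assumptions of BDM, the same estimator has MSE $O(k^{-1}\log^2k)$, with a leading constant arbitrarily close to the optimal one. That order is already known. The new feature is the dependence on α.

Section 1.1 discusses earlier work, and Section 2 states the model. Section 3 explains why uniform and multilevel sampling miss the benchmark. Section 4 constructs the estimator, Section 5 states the theorems, and Section 6 concludes. The proofs of the theorems are in the Appendix.

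### 1.1. Literature Review

Lee (1998) and Gordy and Juneja (2010) showed that uniform inner sampling gives MSE of order $k^{-2/3}$. Giles and Haji-Ali (2019) combined the adaptive sampling of BDM with multilevel Monte Carlo. Their $k^{-1}\log^2k$ bound allows non-normal inner samples with more than two moments, and estimated variances. Haji-Ali et al. (2022) generalized the method, and Xu and Wang (2026) reached the same order by integrating out one risk factor. A recent preprint on quantum link fidelity (arXiv:2612.41514) finds this order to be minimax in a related grouped-sampling model under a linear margin condition. Wang et al. (2022) study other functionals in the same sampling model.

The closest result for small probabilities is that of Lee and Valiant (2021). They estimate the fraction α of coins whose bias exceeds 1/2, assuming that every bias is at least Δ away from 1/2. They show that the optimal number of flips for additive error ε is of order $\alpha/(\epsilon^2\Delta^2)$. The idea that early stopping can make the work proportional to α is present in their paper. Our model has no gap around the threshold, which is the source of the term Γ, and we identify the leading constant.

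Several of our tools are standard. Random termination with inverse probability weights goes back to Horvitz and Thompson (1952) and Kahn (1956); see also Rhee and Glynn (2015). Nguyen (2027) uses weighted pilot tests, and perturbations on many scales, for convex functionals of a conditional mean, crediting earlier preprints of Dewasurendra. Exit times from square-root boundaries were analyzed by Breiman (1967) and Shepp (1967), and $z_*$ is the constant in a martingale inequality of Davis (1976). Measuring efficiency by variance times work follows Glynn and Whitt (1992).

## 2. Problem Formulation: Rare Losses

Scenarios ω are drawn independently. Given ω, the inner samples $\hat Z_1,\hat Z_2,\dots$ are i.i.d. with mean $L(\omega)$, the portfolio loss, and standard deviation $\sigma(\omega)\in(0,\infty)$. As in the analysis of BDM, $\sigma(\omega)$ is available to the estimator, and work is the number of inner samples. For a threshold c, define
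$$\mu\triangleq\frac{L(\omega)-c}{\sigma(\omega)},\qquad Y_j\triangleq\frac{\hat Z_j-c}{\sigma(\omega)},\qquad \alpha\triangleq\mathsf P(\mu\ge0).$$
We assume $\alpha>0$. From now on, a *sample* means a normalized sample $Y_j$, which has conditional mean μ and conditional variance one.

**Assumption 1.**

1. *Given ω, the samples are normal.*
2. *For some $\lambda\ge1$, the law of μ has a continuously differentiable density p on $[-1/\lambda,1/\lambda]$, and on this interval $p\le\lambda\alpha$ and $|p'|\le\lambda^2\alpha$.*

Any problem with $\alpha>0$ that satisfies Assumption 2 of BDM satisfies Assumption 1 for some λ. The parameter λ only makes their condition quantitative. The difficulty of discarding scenarios below the threshold is measured by
$$\beta\triangleq\mathsf E\big[|\mu|^{-3}\,\mathbb I_{\{\mu<-1/\lambda\}}\big].$$

We allow the problem to depend on k, and suppress this in the notation. A **rare-loss sequence** is a sequence of problems for which, as $k\to\infty$,
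$$\alpha\to0,\qquad k\alpha\to\infty,\qquad \log\lambda=o\big(\log(1/\alpha)\big). \tag{2}$$
The second condition is needed for small relative error even with exact portfolio values. There is no upper limit on k in terms of α.

Write φ and Φ for the standard normal density and distribution function, and $\bar\Phi\triangleq1-\Phi$.

**Example.** In the Gaussian example of BDM, L is standard normal and $\sigma\equiv s$. Thus $p(u)=s\phi(c+su)$ and $\alpha=\bar\Phi(c)\sim\phi(c)/c$ as $c\to\infty$. Assumption 1 holds for large c with $\lambda=2sc$, and
$$\beta\le(2s/c)^3+\lambda^3\bar\Phi(c/2)\to0 .$$
Any choice $c\to\infty$ with $k\alpha\to\infty$ therefore gives a rare-loss sequence with $\beta\to0$. The same is true, with $\lambda=1$, if L has a Pareto distribution and σ is constant.

## 3. Uniform and Multilevel Sampling

The uniform estimator draws n scenarios, takes m samples in each, and reports the fraction of nonnegative sample means. A multilevel estimator adds independent corrections to such a term. The estimator of Giles and Haji-Ali (2019), started at its level zero, has this form.

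**Proposition 1.** *In the Gaussian example with $c>0$, let $\hat\alpha$ be the sum of a uniform estimator with $mn\le k$ and any independent random variable. Then*
$$\mathsf E\big[(\hat\alpha-\alpha)^2\big]\ \ge\ \frac{s^2c^2}{4(1+s^2)}\cdot\frac\alpha k .$$

**Proof.** The uniform term has mean $q=\bar\Phi\big(c/\sqrt{1+s^2/m}\big)\le1/2$, so its variance is at least $mq/(2k)$. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing,
$$\frac q\alpha\ge\exp\Big(\frac{s^2c^2}{2(m+s^2)}\Big)\ge\frac{s^2c^2}{2(m+s^2)} .$$
Finally, $m/(m+s^2)\ge1/(1+s^2)$. ∎

Here $c^2\sim2\log(1/\alpha)$. A small m produces too many false alarms, and a large m wastes samples on ordinary scenarios. To reach $\alpha/k$, an estimator must discard almost every scenario after one sample, and must correct for the mistakes this causes.

## 4. Sequential Sampling with Screening

Define
$$f(z)\triangleq e^{z^2/2}-z\int_0^ze^{y^2/2}\,dy .$$
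This function is even, with $f(0)=1$ and $f''(z)=-e^{z^2/2}$. It therefore has exactly one positive zero, $z_*=1.3069\ldots$. Put
$$f_+\triangleq\max(f,0),\qquad A\triangleq\int f_+,\qquad F(z)\triangleq\frac1A\int_{-\infty}^zf_+,\qquad \kappa\triangleq\frac{z_*}{2A}.$$

One replication of our estimator treats one scenario in three phases. *Screening* discards scenarios that appear to be below the threshold, and reweights those that it spares. A *gate* then settles the clear cases on either side. *Refinement* treats the scenarios that remain close to the threshold.

The parameters are a number $b\ge8$ and integers $1\le t\le M$. Let J be the least nonnegative integer with $2^J\ge\sqrt t$, and set
$$g\triangleq2^J,\qquad d_r\triangleq b\,2^{-r/3},\qquad d\triangleq d_J .$$

**Algorithm 1:** REPLICATE$(b,t,M)$.

1. Draw a scenario and set $W\leftarrow1$.
2. *Screening.* For $r=0,\dots,J-1$, let $\bar Y_r$ be the mean of $2^r$ new samples. If $\bar Y_r<-d_r$, then with probability $1-1/b$ return 0, and otherwise set $W\leftarrow bW$.
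3. *Gate.* Let $\bar Y_J$ be the mean of g new samples, and let $H\triangleq\mathbb I_{\{\bar Y_J>d\}}$. Set $\varrho=1$ if $|\bar Y_J|\le d$, and $\varrho=1/t$ otherwise. With probability $1-\varrho$, return $WH$.
4. *Refinement.* Let $S_u$ be the partial sums of new samples, interpolated between integer times by independent Brownian bridges. With probability $1-f_+(S_t/\sqrt t)$, set $\tau=t$. Otherwise, set
$$\tau=\min\big\{M,\ \inf\{u\ge t:|S_u|\ge z_*\sqrt u\}\big\}.$$
5. Compute
$$X^\circ\triangleq F\big(S_t/\sqrt t\big)+\frac{S_\tau-S_t}{2A\sqrt t},$$
and return $W\{H+(X^\circ-H)/\varrho\}$.

Refinement uses $\lceil\tau\rceil$ samples. The bridges are auxiliary randomness with a known law, and are not counted as work. A replication uses at most $2g+M\le5M$ samples.

Increasing t lowers the variance of refinement and raises its work. The best value turns out to be $\kappa^2/\alpha$, which a short pilot run can estimate.

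**Algorithm 2:** SCREENED$(b,k)$.

1. Set $M\triangleq\lfloor\sqrt k\rfloor$. Let $\tilde\alpha$ be the uniform estimate based on M scenarios with $\lfloor k^{1/4}\rfloor$ samples each.
2. Set $t\triangleq\big\lceil\kappa^2/\max\{\tilde\alpha,\ \kappa^2k^{-1/4}\}\big\rceil$.
3. Run independent copies of REPLICATE$(b,t,M)$ for as long as at least 5M samples of the budget remain.
4. Return the average output, projected onto $[0,1]$.

The estimator is well defined for large k and never exceeds its budget. It does not use α, p, λ or β.

## 5. Analysis

Throughout, C denotes an absolute constant that may change between occurrences. Terms written with O and o may depend on b and on the sequence of problems.

### 5.1. Asymptotic Mean Squared Error

**Theorem 1.** *Suppose that Assumption 1 holds. Fix $b\ge8$, and let $\hat\alpha$ be the output of* SCREENED$(b,k)$.

*(i) Along every rare-loss sequence,*
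$$\mathsf E\big[(\hat\alpha-\alpha)^2\big]\le\Big(1+\frac Cb+o(1)\Big)\big(1+48b^3\beta\big)\,\frac{(\sqrt\alpha+\Gamma)^2}{k}.$$

*(ii) For a fixed problem,*
$$\mathsf E\big[(\hat\alpha-\alpha)^2\big]\le\frac{(1+C/b)\,\Gamma^2+O(1+\Gamma)}{k}.$$

Since $p(0)\le\lambda\alpha$, we have $\Gamma=O(\lambda\alpha\log k)$. The logarithm in part (i) is therefore immaterial until $\log k$ reaches about $1/(\lambda\sqrt\alpha)$.

In the Gaussian example, $\Gamma=o(\sqrt\alpha)$ whenever $\log k=o\big((\alpha\log(1/\alpha))^{-1/2}\big)$. In this range the MSE is at most $(1+C/b+o(1))\,\alpha/k$. This is smaller than the lower bound of Proposition 1 by a factor of order $\log(1/\alpha)$.

### 5.2. Optimality

A *sequential estimator* takes at most k samples, one at a time. Before each, it chooses an old or a new scenario, using the samples seen so far and its own randomness. It receives no other information about the scenarios. In particular, it does not exploit any regularity of L as a function of ω.

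Let P be the law of μ in the given problem. For $0<\varepsilon<1$, let $\mathcal N_k(\varepsilon)$ consist of the laws $P'$ that satisfy $|dP'/dP-1|\le\varepsilon$ and obey Assumption 1 with $2\lambda$ in place of λ. Define the local minimax risk over sequential estimators by
$$\mathcal R_k(\varepsilon)\triangleq\inf_{\hat\alpha}\ \sup_{P'\in\mathcal N_k(\varepsilon)}\mathsf E_{P'}\big[(\hat\alpha-P'[0,\infty))^2\big].$$

**Theorem 2.** *Suppose that Assumption 1 holds. Along every rare-loss sequence, and also for every fixed problem with $p(0)>0$,*
$$\liminf_{k\to\infty}\ \frac{k\,\mathcal R_k(\varepsilon)}{(\sqrt\alpha+\Gamma)^2}\ge1\qquad\text{for every }\varepsilon\in(0,1).$$

**Corollary 1.** *Under Assumption 1, along every rare-loss sequence with $\beta\to0$,*
$$1\le\liminf_{k\to\infty}\frac{k\,\mathcal R_k(\varepsilon)}{(\sqrt\alpha+\Gamma)^2}\le\limsup_{k\to\infty}\frac{k\,\mathcal R_k(\varepsilon)}{(\sqrt\alpha+\Gamma)^2}\le(1+\varepsilon)^2 .$$
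*If β is only bounded, the limit superior is finite.*

**Proof.** Any sequence $P'\in\mathcal N_k(\varepsilon)$ is a rare-loss sequence. Its values of α and Γ are at most $1+\varepsilon$ times the original ones. Its value of β is at most $2(\beta+8\lambda^3\alpha)$, and $\lambda^3\alpha\to0$. Apply Theorem 1(i) to a sequence that nearly attains the supremum for SCREENED. If $\beta\to0$, let $b\to\infty$ afterwards. The lower bound is Theorem 2. ∎

### 5.3. Non-Normal Inner Samples

Screening uses only two moments. For moderate budgets, the other two phases can be replaced by a median-of-means test (Nemirovsky and Yudin, 1983).

Choose J so that $g=2^J\in[M,2M)$. After screening, draw $\lceil\log^2k\rceil$ blocks of $\lfloor g/\lceil\log^2k\rceil\rfloor$ samples each. Return W if more than half of the block means are positive, and 0 otherwise. Average these replications as in steps 3 and 4 of Algorithm 2, without a pilot run.

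**Theorem 3.** *Let the inner samples have any conditional law with finite known variance, and let μ have a density bounded by $\lambda\alpha$ on $[-1/\lambda,1/\lambda]$, where $\lambda\ge1$. Suppose that (2) holds and that $k\le\alpha^{-2+\epsilon}$ for some fixed $\epsilon>0$. Then, for fixed $b\ge8$, this estimator satisfies*
$$\mathsf E\big[(\hat\alpha-\alpha)^2\big]\le\Big(1+\frac Cb+o(1)\Big)\big(1+48b^3\beta\big)\frac\alpha k .$$

## 6. Conclusion

Under the conditions of Corollary 1 with $\beta\to0$, the best root mean squared error is asymptotically the sum of two terms. The first, $\sqrt{\alpha/k}$, is the error of sampling scenarios. The second, $\Gamma/\sqrt k$, is the error of resolving those near the threshold. Nested simulation loses nothing to first order when the second term is negligible.

These results are asymptotic, and we report no numerical experiments. In the Gaussian example, β becomes small only once c is large compared with s. The work measure ignores scenario generation and auxiliary randomization. We have not treated estimated inner variances, and we have not determined the sharp constant when β stays away from zero.

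## A. Proofs

### A.1. Preliminaries

Direct differentiation gives $f''-zf'+f=0$. Concavity of f gives $A\ge z_*$, so $\kappa\le1/2$. With ξ standard normal, define
$$\theta\triangleq\mathbb I_{\{\mu\ge0\}},\qquad \eta(v)\triangleq\bar\Phi(v-z_*),\qquad \Psi(v)\triangleq\mathsf E[F(v+\xi)].$$
The function Ψ increases from 0 to 1, and $A\Psi'(v)=\mathsf E[f_+(v+\xi)]$. Since F equals 0 below $-z_*$ and 1 above $z_*$,
$$\Psi(v)+\Psi(-v)=1,\qquad |\Psi(v)-\mathbb I_{\{v\ge0\}}|\le\eta(|v|). \tag{3}$$
The function Φ also satisfies (3).

**Lemma 1.** *Under Assumption 1, for every $m>0$,*
$$\big|\mathsf E[\Psi(\mu\sqrt m)]-\alpha\big|\le C\lambda^2\alpha/m+\eta(\sqrt m/\lambda).$$
*The same bound holds with Φ in place of Ψ.*

**Proof.** The function $\Psi(u\sqrt m)-\mathbb I_{\{u\ge0\}}$ is odd for $u\neq0$, so its integral against the constant $p(0)$ over $[-1/\lambda,1/\lambda]$ vanishes. On that interval $|p(u)-p(0)|\le\lambda^2\alpha|u|$, and $\int|u|\,\eta(|u|\sqrt m)\,du=C/m$. Outside it, apply (3). ∎

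**Lemma 2.** *Let $(X_i,m_i)$ be i.i.d. outputs and sample counts, with $1\le m_i\le5M$, $M\le\sqrt k$ and $\bar m\triangleq\mathsf E[m_1]$. Let $k-k^{3/4}\le k'\le k$, and let N be the first n with $m_1+\dots+m_n>k'-5M$. Let $\hat\alpha$ be the projection of $N^{-1}\sum_{i\le N}X_i$ onto $[0,1]$. For k larger than an absolute constant,*
$$\mathsf E[(\hat\alpha-\alpha)^2]^{1/2}\le(1+Ck^{-1/8})\sqrt{\bar m\,\mathsf E[X_1^2]/k}+|\mathsf E[X_1]-\alpha|+Ce^{-k^{1/4}/C}.$$

**Proof.** The total work is at most k, and N is a bounded stopping time. Wald's identities give
$$\mathsf E[N]\le k/\bar m,\qquad \mathsf E\Big[\Big(\sum_{i\le N}(X_i-\mathsf E X_1)\Big)^2\Big]=\mathsf E[N]\operatorname{Var}(X_1).$$
Let $n_0\triangleq\lfloor(1-k^{-1/8})k/\bar m\rfloor$. The sum $m_1+\dots+m_{n_0}$ has mean at most $k-k^{7/8}$ and variance at most $5k^{3/2}$. On the event $N\le n_0$, it exceeds its mean by at least $k^{7/8}/2$. By Bernstein's inequality, this event has probability at most $e^{-k^{1/4}/C}$.

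On this event, use $|\hat\alpha-\alpha|\le1$. On its complement, use $N\ge(1-k^{-1/8})k/\bar m$ and the fact that projection cannot increase the error. Minkowski's inequality completes the proof. ∎

### A.2. Screening

We regard all phases of a replication as generated, whether or not they are reached. They are then independent given ω. Set $W=0$ if the scenario is discarded during screening, and let $w\triangleq\mathsf E[W^2\mid\omega]$. Let $\bar m_0$ be the expected number of samples used in stages $0,\dots,J$, where stage J uses at most g samples.

**Lemma 3.** *Assume only that the samples have conditional variance one, and that μ has a density bounded by $\lambda\alpha$ on $[-1/\lambda,1/\lambda]$. Then:*

*(i) $\mathsf E[W\mid\omega]=1$ and $w\le b^J$;*

*(ii) $w\le1+C/b$ whenever $\mu\ge-d/2$;*

*(iii) $\bar m_0\le1+8/b+48b^3\beta+4\alpha g$.*

**Proof.** Given ω, the weight W is a product of J independent factors with mean one, and
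$$w=\prod_{r<J}\big(1+(b-1)\,\mathsf P(\bar Y_r<-d_r\mid\omega)\big).$$
This proves (i). If $\mu\ge-d/2\ge-d_r/2$, Chebyshev's inequality bounds the rth probability by $4b^{-2}2^{-r/3}$. Hence $w\le e^{20/b}$, which proves (ii).

For (iii), the scenarios with $\mu\ge-1/\lambda$ have probability at most $2\alpha$ and use at most 2g samples each. Now let $\mu<-1/\lambda$, and let $r_0$ be the least $r\ge0$ with $|\mu|\ge2d_r$. For $r\ge r_0$, Chebyshev's inequality gives $\mathsf P(\bar Y_r\ge-d_r\mid\omega)\le b^{-2}$, so stage r is survived with probability at most $2/b$. The expected work is therefore at most
$$2^{r_0+1}-1+2^{r_0}\sum_{i\ge1}(4/b)^i\le2^{r_0+1}-1+2^{r_0}\cdot8/b .$$
If $r_0=0$, this equals $1+8/b$. If $r_0\ge1$, then $2^{r_0}<16b^3|\mu|^{-3}$, and the bound is at most $48b^3|\mu|^{-3}$. ∎

### A.3. Refinement and the Gate

Assumption 1 is in force in this section. Given ω, the process S is a Brownian motion with drift μ. Write $\mathsf E_\mu$ for conditional expectation given μ, and define
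$$D(\mu)\triangleq\mathsf E_\mu[\tau-t],\qquad \chi(\mu)\triangleq\mathsf E_\mu[(X^\circ-\theta)^2].$$

**Lemma 4.** *We have $\mathsf E_\mu[X^\circ]=\Psi(\mu\sqrt M)$, and*
$$|\mu|D(\mu)\le2A\sqrt t\;\eta(|\mu|\sqrt t), \tag{4}$$
$$\chi(\mu)\le(1+1/b)\,\kappa^2D(\mu)/t+4(1+b)\,\eta(|\mu|\sqrt t). \tag{5}$$
*If $M\le\sqrt k$, then*
$$\mathsf E[D(\mu)]\le\Gamma\sqrt t/\kappa+C\lambda^2\alpha+2A\lambda\sqrt t\;\eta(\sqrt t/\lambda). \tag{6}$$

**Proof.** Put $Z_u\triangleq S_u/\sqrt u$. By time inversion, $B_v\triangleq vS_{1/v}$ is a driftless Brownian motion started at μ, and $Z_{1/v}=B_v/\sqrt v$. The differential equation for f shows that $\sqrt v\,f(B_v/\sqrt v)$ is a local martingale.

Fix $u\in[t,M)$. On the event $|Z_u|<z_*$, run this process from $v=1/u$ until $v=1/t$, stopping when $|B_v|=z_*\sqrt v$. The stopped process is bounded and vanishes on the boundary. Therefore
$$u^{-1/2}f_+(Z_u)=t^{-1/2}\,\mathsf E_\mu\big[f_+(Z_t)\,\mathbb I_{\{|Z_y|<z_*\text{ for all }y\in[t,u]\}}\,\big|\,Z_u\big].$$
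Both sides are zero when $|Z_u|\ge z_*$. The conditional expectation on the right equals $\mathsf P_\mu(\tau>u\mid Z_u)$. Taking expectations and integrating over u,
$$D(\mu)=A\sqrt t\int_t^Mu^{-1/2}\,\Psi'(\mu\sqrt u)\,du. \tag{7}$$
Optional stopping and (7) give
$$\mathsf E_\mu[S_\tau-S_t]=\mu D(\mu)=2A\sqrt t\,\big(\Psi(\mu\sqrt M)-\Psi(\mu\sqrt t)\big).$$
Since $\mathsf E_\mu[F(Z_t)]=\Psi(\mu\sqrt t)$, the formula for the mean follows. Monotonicity of Ψ and (3) give (4).

Let E be the event $\{Z_t<z_*\}$ if $\mu\ge0$, and $\{Z_t>-z_*\}$ if $\mu<0$. It has probability $\eta(|\mu|\sqrt t)$, and $X^\circ=\theta$ outside it. If $\tau>t$, then
$$|S_\tau-S_t|\le z_*(\sqrt\tau+\sqrt t)\le z_*\big(2\sqrt t+\sqrt{\tau-t}\big).$$
Using $2\kappa\le1$, we obtain
$$|X^\circ-\theta|\le\kappa\sqrt{(\tau-t)/t}+2\,\mathbb I_E .$$
The inequality $(x+y)^2\le(1+1/b)x^2+(1+b)y^2$ now gives (5).

Finally, (7) gives $\int D(u)\,du=A\sqrt t\log(M/t)$, and (4) gives $\int|u|D(u)\,du\le C$. Use $p(u)\le p(0)+\lambda^2\alpha|u|$ for $|u|\le1/\lambda$, and use (4) elsewhere. Since $\log(M/t)\le\frac12\log k$ and $A=z_*/(2\kappa)$, this proves (6). ∎

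Let I indicate that the gate sends the scenario on to refinement. The output of a replication is $X=WX'$, where
$$X'\triangleq H+(I/\varrho)(X^\circ-H).$$
Put $\chi'(\mu)\triangleq\mathsf E_\mu[(X'-\theta)^2]$, and let $\bar m$ be the expected work of a replication.

**Lemma 5.** *We have $\mathsf E[X]=\mathsf E[\Psi(\mu\sqrt M)]$, and*
$$\mathsf E[X^2]\le(1+C/b)\,\alpha+\mathsf E[w\,\chi'(\mu)], \tag{8}$$
$$\bar m\le(1+2/g)\,\bar m_0+2t\,\mathsf P(|\bar Y_J|\le d)+\mathsf E[D(\mu)]. \tag{9}$$
*Moreover,*
$$\chi'(\mu)\le2t\,\bar\Phi(bg^{1/6})+\begin{cases}(1+C/b)\,\chi(\mu),&|\mu|\le d/2,\\ (1+2t)\,\chi(\mu),&|\mu|>d/2.\end{cases} \tag{10}$$

**Proof.** Averaging over I gives $\mathsf E_\mu[X']=\Psi(\mu\sqrt M)\le1$. Hence $\mathsf E_\mu[X'^2]\le\theta+\chi'(\mu)$. Conditional independence and Lemma 3 give the formula for the mean and (8).

Refinement uses at most $t+1+(\tau-t)$ samples. The gate is reached with probability at most $\bar m_0/g$, so refinement is reached with probability at most $\mathsf P(|\bar Y_J|\le d)+\bar m_0/(gt)$. This gives (9).

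For (10), write
$$X'-\theta=(I/\varrho)(X^\circ-\theta)+(1-I/\varrho)(H-\theta),$$
and condition on $\bar Y_J$. The second moment is $\chi$ if $|\bar Y_J|\le d$. Otherwise it is $t\chi$ if $H=\theta$, and at most $2t\chi+2t$ if $H\ne\theta$. The last case has probability at most $\bar\Phi(d\sqrt g)=\bar\Phi(bg^{1/6})$. Thus
$$\chi'(\mu)\le\big(1+2t\,\mathsf P_\mu(|\bar Y_J|>d)\big)\chi(\mu)+2t\,\bar\Phi(bg^{1/6}).$$
If $|\mu|\le d/2$, then $2t\,\mathsf P_\mu(|\bar Y_J|>d)\le4g^2\,\bar\Phi(bg^{1/6}/2)$. This is at most $C/b$, by Markov's inequality for $\xi^{12}$. ∎

### A.4. Asymptotic Mean Squared Error

**Proof of Theorem 1.** In both parts, $\lambda=k^{o(1)}$ and $\alpha\ge1/k$ for large k.

*The pilot run.* By Lemma 1, $\mathsf E[\tilde\alpha]=(1+o(1))\alpha$. Put $\alpha^+\triangleq\max\{\alpha,\kappa^2k^{-1/4}\}$. Bernstein's inequality gives
$$\mathsf P\big(|\tilde\alpha-\mathsf E\tilde\alpha|>k^{-1/16}\alpha^+\big)\le2e^{-k^{1/8}/C}.$$
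Since $|\hat\alpha-\alpha|\le1$, this event contributes $o(k^{-2})$ to the MSE. We condition on a pilot outcome outside it. Then, uniformly over such outcomes,
$$t=\lceil(1+o(1))\,t_*\rceil,\qquad t_*\triangleq\min\{k^{1/4},\ \kappa^2/\alpha\}.$$
The pilot uses at most $k^{3/4}$ samples, so Lemma 2 applies to the remaining budget.

*Bias.* By Lemmas 1 and 5,
$$(\mathsf E[X]-\alpha)^2=O(\lambda^4\alpha^2/k)+o(k^{-2}).$$
This is $o(\alpha/k)$ in part (i), and $O(1/k)$ in part (ii). It remains to bound $\bar m\,\mathsf E[X^2]$.

*Part (i).* Here $t\ge\alpha^{-1/4}/2$ for large k, $\alpha t=O(1)$, and $\lambda=t^{o(1)}$. Also $g=\Theta(t^{1/2})$ and $d=\Theta(t^{-1/6})$, so $2d\le1/\lambda$ eventually. Call a quantity *negligible* if it is $O(t^{-j})$ for every j. A negligible quantity is $o(\alpha)$.

We first bound the work. We have $\alpha g\to0$ and $\lambda^2\alpha\to0$, and the last term of (6) is negligible. Further,
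$$t\,\mathsf P(|\bar Y_J|\le d)\le t\,\mathsf P(|\mu|\le2d)+2t\,\bar\Phi(bg^{1/6})\le4td\lambda\alpha+o(1)=o(1).$$
Lemma 3(iii), (6) and (9) therefore give
$$\bar m\le(1+C/b+o(1))\big(1+48b^3\beta+\Gamma\sqrt t/\kappa\big). \tag{11}$$

Next we bound the second moment. If $|\mu|>d/2$, then $|\mu|\sqrt t$ is at least of order $t^{1/3}$. By (4), (5) and (10), $\chi'(\mu)$ is then uniformly negligible. So is $w\chi'(\mu)$, because $w\le b^J\le(2\sqrt t)^{\log_2b}$.

If $|\mu|\le d/2$, then Lemma 3(ii) and (10) bound $w\chi'(\mu)$ by $(1+C/b)\chi(\mu)$ plus a negligible term. Moreover,
$$\mathsf E\big[\eta(|\mu|\sqrt t)\,\mathbb I_{\{|\mu|\le d/2\}}\big]\le C\lambda\alpha/\sqrt t=o(\alpha).$$
Combining these bounds with (5), (6) and (8),
$$\mathsf E[X^2]\le(1+C/b+o(1))\big(\alpha+\kappa\Gamma/\sqrt t\big). \tag{12}$$

We now substitute for t. In all cases, $\Gamma\sqrt t/\kappa\le(1+o(1))\Gamma/\sqrt\alpha$. If $t_*=\kappa^2/\alpha$, then $\kappa\Gamma/\sqrt t=(1+o(1))\Gamma\sqrt\alpha$. If $t_*=k^{1/4}$, then $\kappa\Gamma/\sqrt t=O(\lambda\alpha k^{-1/8}\log k)=o(\alpha)$. Multiplying (11) and (12),
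$$\bar m\,\mathsf E[X^2]\le(1+C/b+o(1))(1+48b^3\beta)(\sqrt\alpha+\Gamma)^2 .$$
Lemma 2 completes the proof of (i).

*Part (ii).* Now t is bounded. By (6) and (9), $\bar m\le\Gamma\sqrt t/\kappa+O(1)$. For $|\mu|>d/2$, the quantity $w\chi'(\mu)$ is $O(1)$, by (4), (5) and (10). For $|\mu|\le d/2$, it is at most $(1+C/b)\kappa^2D(\mu)/t+O(1)$. Hence (6) and (8) give
$$\mathsf E[X^2]\le(1+C/b)\,\kappa\Gamma/\sqrt t+O(1).$$
Multiply the two bounds and apply Lemma 2. ∎

### A.5. Lower Bound

We perturb the law of μ in two places. One perturbation changes the mass well above the threshold, and the information about it is bounded by the number of scenarios. The other has the shape $1/u$ near the threshold, and the information about it is bounded by the number of samples spent there. The following lemma supplies the second bound.

**Lemma 6.** *Let q be odd and supported in $[-h_0^3,h_0^3]$, with $0\le uq(u)\le1$. For $T\ge1$ and $S\in\mathbb R$, put $\ell(u)\triangleq e^{Su-Tu^2/2}$. As $h_0\to0$, uniformly in q, T and S,*
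$$z_*\Big|\int q\,\ell\,\Big|\le(1+o(1))\sqrt T\int_{-h_0}^{h_0}\ell .$$

**Proof.** By symmetry, assume $S\ge0$. Then
$$\int q\,\ell=\int_0^\infty2q(u)\sinh(Su)\,e^{-Tu^2/2}\,du\ge0 .$$
Replacing $q(u)$ by $1/u$ and rescaling gives
$$\frac{\int q\,\ell}{\int_{\mathbb R}\ell}\le\sqrt T\,\mathcal D(S/\sqrt T),\qquad \mathcal D(x)\triangleq e^{-x^2/2}\int_0^\infty\frac{2\sinh(xu)}{u}\,\phi(u)\,du .$$
The derivative of the last integral in x is $e^{x^2/2}$, so $\mathcal D(x)=e^{-x^2/2}\int_0^xe^{y^2/2}dy$. Consequently
$$\mathcal D'(x)=1-x\mathcal D(x)=e^{-x^2/2}f(x).$$
The maximum of $\mathcal D$ on $[0,\infty)$ is thus attained at $z_*$, and equals $1/z_*$.

Fix $K>0$. If $Th_0^2\ge K^2$ and $S/T\le h_0/2$, then $\int_{-h_0}^{h_0}\ell\ge(1-2\bar\Phi(K/2))\int_{\mathbb R}\ell$. This gives the claim with the factor $(1-2\bar\Phi(K/2))^{-1}$.

In every other case, $Th_0^2\le K^2+2Sh_0$. For $u\in[h_0/4,h_0/2]$, it follows that $Tu^2/2\le K^2/8+Su/2$, and therefore
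$$\int_{-h_0}^{h_0}\ell\ge\tfrac14h_0\,e^{Sh_0/8-K^2/8}.$$
For $h_0\le1/4$, the inequality $\sinh x\le xe^x$ gives $\int q\,\ell\le2h_0^3S\,e^{Sh_0/16}$. The ratio of the two integrals is at most
$$8h_0^2\,e^{K^2/8}\,Se^{-Sh_0/16}\le48\,e^{K^2/8}h_0 .$$
This tends to zero, while $T\ge1$. Let $h_0\to0$, and then $K\to\infty$. ∎

**Proof of Theorem 2.** By passing to subsequences, it suffices to treat three cases:

- (a) a rare-loss sequence with $\Gamma/\sqrt\alpha\to0$;
- (b) a rare-loss sequence with $\Gamma/\sqrt\alpha$ bounded away from zero;
- (c) a fixed problem with $p(0)>0$.

In case (b), $\sqrt\alpha=O(p(0)\log k)=O(\lambda\alpha\log k)$. Together with (2), this shows that $1/\alpha$, λ and $1/p(0)$ are bounded by powers of $\log k$.

Set $h_0\triangleq(k\alpha)^{-1/4}/\lambda$ in case (a), and $h_0\triangleq e^{-\sqrt{\log k}}$ otherwise. In all cases,
$$\lambda h_0\to0,\qquad \lambda h_0\sqrt{k\alpha}\to\infty. \tag{13}$$
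In cases (b) and (c), we also have $p(u)/p(0)\to1$ uniformly on $[-h_0,h_0]$.

*The alternatives.* Fix $\nu\in(0,1/4)$ and $\Delta>0$, and let $h\triangleq k^{-1/4+\nu}$. Fix a smooth nondecreasing function ζ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Define
$$q(u)\triangleq\frac{\zeta(|u|/h)\,\big(1-\zeta(2|u|/h_0^3)\big)}{u},\qquad \gamma_1(u)\triangleq\frac{\zeta(u/h_0)}{\sqrt\alpha},\qquad \gamma_2(u)\triangleq\frac{z_*\,p(0)\,q(u)}{p(u)},$$
with $\gamma_2=0$ wherever $q=0$. In case (a), replace q and $\gamma_2$ by zero. In case (c), replace $\gamma_1$ by zero.

Put $\gamma\triangleq\gamma_1+\gamma_2$ and $\bar\gamma\triangleq\int\gamma\,dP$. Since q is odd, $\bar\gamma=\int\gamma_1\,dP$. This equals $(1-o(1))\sqrt\alpha$ in cases (a) and (b), and zero in case (c). In all cases $\bar\gamma\to0$. For $|\delta|\le\delta_0\triangleq\Delta/\sqrt k$, let
$$dP_\delta\triangleq\big(1+\delta(\gamma-\bar\gamma)\big)\,dP .$$

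We check that $P_\delta\in\mathcal N_k(\varepsilon)$ for large k. First,
$$\delta_0\|\gamma-\bar\gamma\|_\infty=O\big((k\alpha)^{-1/2}+k^{-1/2}h^{-1}\big)\to0 .$$
Second, near zero the density is $p_\delta=p\,(1+\delta(\gamma_1-\bar\gamma))+\delta z_*p(0)q$. By (13) and the choice of h,
$$|p_\delta'|\le(1+o(1))\lambda^2\alpha+C\lambda\alpha\,\delta_0\big(\alpha^{-1/2}h_0^{-1}+h^{-2}\big)=(1+o(1))\lambda^2\alpha .$$
Together these bounds give the required membership.

The target $P_\delta[0,\infty)$ is affine in δ. In cases (b) and (c), $\int_0^\infty q\ge\log(h_0^3/4h)=(\tfrac14-\nu-o(1))\log k$. In every case, the slope of the target therefore satisfies
$$\dot\alpha=(1-\alpha)\bar\gamma+z_*p(0)\int_0^\infty q\ \ge\ (1-4\nu-o(1))(\sqrt\alpha+\Gamma). \tag{14}$$

*Fisher information.* Fix a sequential estimator. We may suppose that k scenarios, with independent means $\mu_1,\dots,\mu_k$, are drawn in advance. Let $T_i$ be the number of samples taken in scenario i. Let $\mathcal F_j$ be generated by the estimator's randomness and its first j samples, and let $\mathcal F$ be the final σ-field.

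The sampling rule does not depend on δ, so the likelihood factors over scenarios. Given $\mathcal F_j$, the $\mu_i$ are therefore independent, and each has the posterior determined by its own samples. The likelihood ratio relative to $\delta=0$ is
$$\prod_i(1+\delta G_i),\qquad G_i\triangleq\mathsf E_0[\gamma(\mu_i)-\bar\gamma\mid\mathcal F].$$
The score is $\sum_is_i$, where
$$s_i\triangleq\frac{G_i}{1+\delta G_i}=\mathsf E_\delta[\psi(\mu_i)\mid\mathcal F],\qquad \psi\triangleq\frac{\gamma-\bar\gamma}{1+\delta(\gamma-\bar\gamma)} .$$
The bounded martingales $\mathsf E_\delta[\psi(\mu_i)\mid\mathcal F_j]$ start at zero, and at each step only the one belonging to the sampled scenario moves. They are thus orthogonal. The Fisher information is $\mathcal I(\delta)=\sum_i\mathsf E_\delta[s_i^2]$, and $s_i=0$ when $T_i=0$.

To bound $\mathsf E_\delta[s_i^2]$, condition also on $V_i\triangleq\mu_i\,\mathbb I_{\{|\mu_i|>h_0\}}$. Let $\tilde s_i\triangleq\mathsf E_\delta[\psi(\mu_i)\mid\mathcal F,V_i]$. Jensen's inequality gives
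$$\mathsf E_\delta[s_i^2]\le\mathsf E_\delta\big[\tilde s_i^2\,\mathbb I_{\{T_i\ge1\}}\big].$$

If $|\mu_i|>h_0$, then $\tilde s_i=\psi(\mu_i)$. Since $\gamma_2$ vanishes there,
$$\mathsf E_\delta\big[\psi(\mu)^2\,\mathbb I_{\{|\mu|>h_0\}}\big]\le(1+o(1))\int\gamma_1^2\,dP\le1+o(1).$$

If $|\mu_i|\le h_0$, then $\tilde s_i=(\tilde G-\bar\gamma)/(1+\delta(\tilde G-\bar\gamma))$, where
$$\tilde G\triangleq z_*\,p(0)\int q\,\ell\ \Big/\int_{-h_0}^{h_0}p\,\ell .$$
Here ℓ is the function in Lemma 6, with $T=T_i$ and S the sum of the samples in scenario i. The denominator of $\tilde s_i$ tends to one uniformly, because $\tilde G$ is an average of γ. In case (a), $\tilde G=0$; otherwise Lemma 6 applies. Hence $\tilde s_i^2\le(1+o(1))T_i$ whenever $T_i\ge1$.

The event $\{T_i\ge1\}$ is independent of $\mu_i$, because the decision to take a first sample in a scenario depends only on other scenarios and the estimator's randomness. Also $P_\delta(|\mu|>h_0)\to1$, so
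$$\mathsf E_\delta\big[T_i\,\mathbb I_{\{|\mu_i|>h_0\}}\big]\ge(1-o(1))\,\mathsf P_\delta(T_i\ge1).$$
It follows that
$$\mathsf E_\delta[s_i^2]\le(1+o(1))\Big(\mathsf P_\delta(T_i\ge1)+\mathsf E_\delta\big[T_i\,\mathbb I_{\{|\mu_i|\le h_0\}}\big]\Big)\le(1+o(1))\,\mathsf E_\delta[T_i].$$
Summing over i gives $\mathcal I(\delta)\le(1+o(1))k$, uniformly over $|\delta|\le\delta_0$ and over estimators.

*Conclusion.* Give δ the prior density $\delta_0^{-1}\cos^2(\pi\delta/2\delta_0)$ on $[-\delta_0,\delta_0]$, whose Fisher information is $\pi^2/\delta_0^2$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes risk for an affine target of slope $\dot\alpha$ is at least
$$\frac{\dot\alpha^2}{\sup_\delta\mathcal I(\delta)+\pi^2/\delta_0^2}.$$
Its regularity conditions hold because the likelihood ratio is a positive polynomial in δ with bounded coefficients. By (14),
$$\liminf_{k\to\infty}\frac{k\,\mathcal R_k(\varepsilon)}{(\sqrt\alpha+\Gamma)^2}\ge\frac{(1-4\nu)^2}{1+\pi^2/\Delta^2}.$$
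Let $\nu\to0$ and $\Delta\to\infty$. ∎

### A.6. Non-Normal Inner Samples

**Proof of Theorem 3.** Let $n_1\triangleq\lceil\log^2k\rceil$, and let H be the outcome of the majority vote, so that a replication returns $X=WH$. Put
$$u_0\triangleq2\lfloor g/n_1\rfloor^{-1/2}=O(k^{-1/4}\log k).$$
Since $\lambda=k^{o(1)}$ and $d=\Theta(k^{-1/6})$, we have $\lambda u_0\to0$, and $u_0\le d/2$ for large k.

If $|\mu|\ge u_0$, Chebyshev's inequality shows that each block mean differs from μ by at least $|\mu|$ with probability at most 1/4. Hoeffding's inequality then gives $\mathsf P(H\ne\theta\mid\omega)\le e^{-n_1/8}$. This is smaller than every power of $1/k$. By Lemma 3(i) and (ii),
$$|\mathsf E[X]-\alpha|\le2\lambda\alpha u_0+e^{-n_1/8},$$
$$\mathsf E[X^2]\le(1+C/b)(\alpha+\lambda\alpha u_0)+b^Je^{-n_1/8}=(1+C/b+o(1))\,\alpha .$$

The restriction $k\le\alpha^{-2+\epsilon}$ gives $\lambda^2\alpha\sqrt k\,\log^2k\to0$. Hence the squared bias is $o(\alpha/k)$. It also gives $\alpha g\to0$, so Lemma 3(iii) yields
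$$\bar m\le1+8/b+48b^3\beta+o(1).$$
Each replication uses at most $2g\le4M$ samples, and Lemma 2 completes the proof. ∎
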